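# On the Limits of Regularization in Adversarial Training: No Regularizer Is Bayes-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In high-dimensional classification with a Gaussian teacher, a well-chosen loss and regularizer make empirical risk minimization Bayes-optimal. We prove that this fails for adversarial training. In the teacher–student model with $n/d\to\alpha$, every regularized robust empirical risk minimizer stays a positive distance above the Bayes-optimal robust error of linear classifiers, at every $\alpha$ and every noise level. The regularizer may be any function and the loss any non-increasing function: we assume no convexity, continuity or separability. The result covers all $\ell_\infty$ attacks, and the other non-Euclidean $\ell_p$ ($p>1$) and Mahalanobis attacks whenever the optimum beats a coin flip. Without label noise, the gap changes the exponent of the learning curve. The best regularizer has excess robust error $\Theta(1/\alpha)$, while the optimum is $\Theta(1/\alpha^2)$. Against $\ell_\infty$ attacks, the optimal rate is attained by soft-thresholding an ordinary max-margin classifier. The proof derives an identity that every such minimizer must obey and that optimal classifiers violate.

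## 1 Introduction

Adversarial training, or robust empirical risk minimization (RERM), fits a model to the worst perturbations of its training inputs (Madry et al., 2018). It is the standard defence against adversarial examples, but it often generalizes poorly (Rice et al., 2020). One remedy is to regularize the objective better. Another is to fit an accurate model first and then use it to build a robust one (Carmon et al., 2019; Raghunathan et al., 2020).

Vilucchio, Tsilivis, Loureiro and Kempe (2024) studied the first remedy in the teacher–student model. They computed the limiting errors of RERM with $\ell_r$ and Mahalanobis penalties. Numerically, they found that the best penalty moves from the Euclidean norm towards the dual of the attack norm as the attack grows.

Their analysis compares regularizers with one another, and leaves open how good the best regularizer of all can be. Without an adversary the answer is known: a suitable loss and regularizer reach the Bayes error (Aubin et al., 2020). One might expect that a regularizer adapted to the attack does the same for RERM. We show that no such regularizer exists.

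Our **main contributions** are as follows.

1. We prove that RERM exceeds the Bayes-optimal robust error by at least a constant times $1/(1+\alpha)$ (Theorem 3.1). The bound holds for every regularizer, non-increasing loss and training attack, even after tuning over $e^{o(d)}$ such choices.
2. We determine the order of the best learning curve over all these choices (Theorem 4.1). With noiseless labels, coming within $\gamma$ of the best robust error takes order $d/\gamma$ samples for the best regularizer. A two-stage estimator needs only order $d/\sqrt\gamma$.
3. We give a method for proving lower bounds on minimizers of arbitrary monotone objectives, where no self-consistent equations are available (Appendix B).

The cause of the gap is geometric. Against a non-Euclidean attack, a robust classifier must lean away from the teacher. Its margins then omit a feature that the teacher uses, and an objective built from those margins treats the effect of that feature as label noise.

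### Further related work

**Exact asymptotics:** Sharp formulas for adversarially trained classifiers appear in Taheri et al. (2020a), Javanmard and Soltanolkotabi (2022), Tanner et al. (2024) and Vilucchio et al. (2024, 2025). They concern convex objectives from specified families. For standard learning, Barbier et al. (2019) determine the Bayes error, and Gribonval (2011), Advani and Ganguli (2016) and Aubin et al. (2020) represent Bayes-optimal estimators as regularized minimizers. Taheri et al. (2020b) and Celentano and Montanari (2022) prove lower bounds over classes of convex losses or penalties. The barrier proved here persists without convexity, and it occurs although the posterior is log-concave.

**Adversarial training:** Two-stage robust estimators have been analysed for Gaussian mixtures (Dan et al., 2020) and linear regression (Xing et al., 2021; Scetbon and Dohmatob, 2023). We use the same plug-in idea for our benchmark. Our contribution is that no regularized RERM can match it.

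**Statistical learning theory:** Rademacher bounds motivate dual-norm regularization (Yin et al., 2019; Awasthi et al., 2020; Tsilivis et al., 2024), but they bound the error only from above. The closest precedent for our conclusion is in stochastic optimization. In fixed dimension and for regular well-specified models, Elmachtoub et al. (2023) show that estimating the model and then optimizing asymptotically dominates empirical optimization. The two methods have the same rate in that setting.

## 2 Setting Specification

We write $\|\cdot\|$ for the Euclidean norm, and $\phi,\Phi$ for the standard normal density and distribution function. "W.h.p." means with probability tending to one.

**Assumption 2.1 (High-dimensional limit).** We let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.

**Assumption 2.2 (Data distribution).** The teacher is $\theta\sim\mathcal N(0,I_d/d)$. The samples are $x_i\sim\mathcal N(0,I_d)$ and $y_i=\operatorname{sign}(\langle\theta,x_i\rangle+\tau\zeta_i)$, where $\zeta_i\sim\mathcal N(0,1)$ and $\tau\ge0$ is fixed. The variables $\theta,x_i,\zeta_i$ are independent.

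Both assumptions hold throughout. Let $Z\in\mathbb R^{n\times d}$ have rows $y_ix_i$, so that $Zw$ is the vector of training margins of $w$. An *estimator* is a Borel map from $Z$ to a unit vector $\hat w$. The labels are independent of $(\theta,Z)$, as are unlabeled data and internal randomness. By conditioning, our lower bounds also cover estimators that use these.

The adversary chooses perturbations in a symmetric convex body $B=B_d$. Let $h(w)=\max_{\delta\in B}\langle w,\delta\rangle$, which is the attack budget times the dual norm. The robust error of a unit vector $w$ on a fresh sample is

$$E_{\rm rob}(w)=\mathbb P\big(y\langle w,x\rangle\le h(w)\mid\theta\big)=F\Big(\frac{\langle w,\theta\rangle}{\sqrt{\|\theta\|^2+\tau^2}},\,h(w)\Big).\tag{1}$$

Here $F(m,b)=2\,\mathbb P(G_1>0,\,G_2\le b)$, for jointly Gaussian standard variables $G_1,G_2$ with correlation $m$.

For a *level* $\rho\in[0,1]$ and a unit vector $u$, define

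$$R_\rho(u)=\min_{\|w\|=1}F\big(\rho\langle w,u\rangle,h(w)\big),\qquad R(\rho)=\mathbb E_uR_\rho(u),\tag{2}$$

where $u$ is uniform on the sphere. Let $w_\rho(u)$ be a Borel choice of minimizer. The function $R$ depends on $d$ and need not converge.

Put $\rho_\infty=(1+\tau^2)^{-1/2}$. A learner who knows the teacher achieves $R(\rho_\infty)+o_P(1)$. We call $E_{\rm rob}(\hat w)-R(\rho_\infty)$ the *excess robust error*.

### 2.1 Regularized RERM and margin-based estimators

For a non-increasing loss $g$, a training attack with support function $h_{\rm tr}$ and a regularizer $r$, RERM minimizes

$$\sum_{i=1}^n g\big((Zw)_i-h_{\rm tr}(w)\big)+r(w).\tag{3}$$

We use only one property of its minimizers, a form of the weak axiom of revealed preference (Samuelson, 1938). Inequalities between vectors are entrywise.

**Definition 1.** A set $\Gamma$ of pairs $(Z,w)$ with $\|w\|=1$ is a *monotone rule* if it contains no two pairs $(Z,w),(Z',w')$ with

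$$Z'w>Zw\qquad\text{and}\qquad Zw'>Z'w'.\tag{4}$$

An estimator is *margin-based* if there are $N=e^{o(d)}$ monotone rules such that $(Z,\hat w)\in\Gamma_1\cup\dots\cup\Gamma_N$ almost surely.

In words, if a change of data raises all margins of the chosen classifier and lowers all margins of a rival, the rule does not switch to that rival.

**Proposition 1.** *Let $\mathcal L(w,t)\in(-\infty,\infty]$ be any function that is non-increasing in $t\in\mathbb R^n$. Minimizing $\mathcal L(w,Zw)$, breaking ties by a fixed total order, and normalizing the result defines a monotone rule. Ties may be broken arbitrarily if the minimum is finite and finite values of $\mathcal L$ strictly decrease when all entries of $t$ increase.*

*Proof.* If the minimizers $w,w'$ for $Z,Z'$ satisfy (4), then

$$\mathcal L(w,Z'w)\le\mathcal L(w,Zw)\le\mathcal L(w',Zw')\le\mathcal L(w',Z'w')\le\mathcal L(w,Z'w).$$

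All these values are therefore equal, which is impossible in the strictly decreasing case. In general, both vectors minimize both objectives. The tie-breaking order forces $w=w'$, contradicting (4). ∎

Thus (3) is margin-based for every $r:\mathbb R^d\to(-\infty,\infty]$ and every non-increasing $g$, including the 0–1 loss. So are max-margin classifiers in any norm. The union in Definition 1 allows arbitrary data-driven tuning over $e^{o(d)}$ objectives. A zero minimizer has robust error one, and we may replace it by a fixed unit vector, which adds one constant rule.

## 3 The Gap to Bayes Optimality

### 3.1 The Bayes-optimal benchmark

Let $q\in(0,1)$ be the unique solution of

$$\frac{q\sqrt{1+\tau^2-q}}{1-q}=\alpha\,\rho_\infty\sqrt{\frac2\pi}\;\mathbb E\,\frac{\phi}{\Phi}\big(\rho_\infty\sqrt q\,G\big),\qquad G\sim\mathcal N(0,1),\tag{5}$$

and put $\rho_\alpha=\rho_\infty\sqrt q$. Let $\hat\theta=\mathbb E[\theta\mid Z]$. The following is a short consequence of Barbier et al. (2019).

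**Proposition 2.** *Let $u=\hat\theta/\|\hat\theta\|$. Every estimator satisfies*

$$E_{\rm rob}(\hat w)=F\big(\rho_\alpha\langle\hat w,u\rangle,h(\hat w)\big)+o_P(1)\ \ge\ R(\rho_\alpha)-o_P(1).$$

*The two-stage estimator $w_{\rho_\alpha}(u)$ has robust error $R(\rho_\alpha)+o_P(1)$.*

### 3.2 Result for general norms

The next condition says that nearly optimal classifiers beat a coin flip and lean away from $u$ in one of a limited number of directions.

**Definition 2.** The attack is *$c$-tilted at level $\rho$* if $R(\rho)\le\frac12-2c$ for large $d$ and the following holds. There are $e^{o(d)}$ Borel maps $e_j$, each sending a unit vector $u$ to a unit vector orthogonal to $u$, such that w.h.p. over uniform $u$, all unit $w$ satisfy

$$F\big(\rho\langle w,u\rangle,h(w)\big)\le R(\rho)+c\quad\Longrightarrow\quad\max_j|\langle w,e_j(u)\rangle|\ge c.$$

The attack is *tilted* at $\rho$ if this holds for some $c>0$.

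This is a property of the attack set alone. It does not involve the training data or the estimator.

**Theorem 3.1 (No regularizer is Bayes-optimal).** *For every $c>0$ there is $c'>0$ with the following property. Let $\alpha>0$ and $\tau\ge0$, and let the attack be $c$-tilted at level $\rho_\alpha$. Then every margin-based estimator satisfies, w.h.p.,*

$$E_{\rm rob}(\hat w)\ \ge\ R(\rho_\alpha)+\frac{c'}{1+\alpha}.$$

The proof is in Appendix B and has three parts.

1. If $\hat w$ is nearly orthogonal to an axis $a$, it can be approximately recovered from $o(d)$ bits and the data with the feature $\langle a,x\rangle$ deleted.
2. A volume-preserving shear changes only that feature and the teacher. This forces an identity for the empirical correlation between the feature and the margins of $\hat w$.
3. The posterior mean satisfies a different identity. The discrepancy forces $\hat w$ to put weight of order $(1+\alpha)^{-1/2}$ on a direction of pure noise.

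**Remark 1.** The theorem also holds if one of $e^{o(d)}$ margin-based estimators is selected using validation data, or using $E_{\rm rob}$ itself. The first equality of Proposition 2 is uniform over such a family (Appendix A), so a selection based on $Z$ does equally well.

### 3.3 Results for $\ell_p$ and Mahalanobis norms

**Theorem 3.2 (Tilted attacks).** *Let $\rho\in(0,1]$ and suppose $\limsup_dR(\rho)<\frac12$. The attack is tilted at $\rho$ in each of these cases.*

1. *$B$ is the $\ell_p$ ball of radius $\varepsilon d^{1/p-1/2}$, with fixed $\varepsilon>0$ and $p\in(1,\infty]\setminus\{2\}$.*
2. *$h(w)^2=\langle w,Dw\rangle$, where $D\succ0$ has bounded operator norm and the variance of its eigenvalues is bounded away from zero.*
3. *$B$ has bounded Euclidean radius and, with $\bar h=\mathbb E_uh(u)$,*
$$\limsup_d\Big[R(\rho)-\min_{0\le m\le1}F(\rho m,m\bar h)\Big]<0.$$

*For $p=\infty$, the hypothesis $\limsup_dR(\rho)<\frac12$ holds for all $\varepsilon,\rho>0$.*

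Against $\ell_\infty$ attacks, Theorem 3.1 therefore applies to every budget, every $\alpha$ and every $\tau$. Case 3 covers any bounded attack set for which some linear classifier beats the teacher's own score diluted with any amount of independent Gaussian noise.

**Remark 2.** Some hypothesis on the attack is necessary. For a Euclidean attack, $h$ is constant on the sphere and $w_\rho(u)=u$. Robust learning then reduces to standard learning, where the optimal loss and regularizer of Aubin et al. (2020) apply.

**Remark 3.** Whitening extends the results to $x\sim\mathcal N(0,\Sigma_x)$ with $\theta\sim\mathcal N(0,\Sigma_x^{-1}/d)$. The attack $\delta^\top\Sigma_\delta\delta\le\varepsilon^2$ corresponds to $D=\varepsilon^2\Sigma_x^{-1/2}\Sigma_\delta^{-1}\Sigma_x^{-1/2}$. The matrices need not commute.

## 4 How Much Does the Best Regularizer Lose?

When the labels are nearly clean, the gap in Theorem 3.1 is much larger than the whole excess error of the optimal estimator.

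**Theorem 4.1 (Learning curves).** *Let $\tau\le1$ and let the attack be $c$-tilted at $\rho_\infty$. There are $\alpha_0,c_1,C_1>0$, depending only on $c$, such that the following hold for every $\alpha\ge\alpha_0$.*

1. *For large $d$, the Bayes-optimal excess robust error satisfies*
$$c_1\Big(\frac\tau\alpha+\frac1{\alpha^2}\Big)\le R(\rho_\alpha)-R(\rho_\infty)\le C_1\Big(\frac\tau\alpha+\frac1{\alpha^2}\Big).$$
2. *Every margin-based estimator has excess robust error at least $c_1/\alpha$ w.h.p.*
3. *Some objective of the form (3) has excess robust error at most $C_1/\alpha$ w.h.p.*
4. *If $\tau=0$ and $\tilde u$ is the Euclidean max-margin direction, then $w_1(\tilde u)$ has excess robust error at most $C_1/\alpha^2$ w.h.p.*

*For $\ell_\infty$ attacks the constants depend only on $\varepsilon$, and $w_\rho(u)$ can be taken to be a normalized soft-thresholding of $u$.*

The proof is in Appendix D. The excess error of the best regularizer is larger than the optimum by a factor of order $\min(\alpha,1/\tau)$.

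Noiseless $\ell_\infty$ attacks are the main numerical setting of Vilucchio et al. (2024). There, for large $\alpha$, training without an adversary and then soft-thresholding the weights beats every regularized form of adversarial training. The threshold is found by a one-dimensional search in (2).

## 5 Conclusion

The choice of regularizer can improve adversarial training, but against tilted attacks it cannot make it Bayes-optimal. With clean labels it cannot even give the optimal exponent. The loss comes from scoring a robust classifier by its own training margins, and two-stage estimators avoid it.

Our results concern linear classifiers through the origin, Gaussian data and teachers, and the proportional limit. They do not cover non-monotone objectives, or early-stopped algorithms that violate Definition 1. Finding the exact optimum among margin-based estimators, and deciding whether a similar barrier holds for non-linear models, remain open.

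## References

- M. Advani, S. Ganguli (2016). An equivalence between high dimensional Bayes optimal inference and M-estimation. *NeurIPS*.
- B. Aubin, F. Krzakala, Y. M. Lu, L. Zdeborová (2020). Generalization error in high-dimensional perceptrons: approaching Bayes error with convex optimization. arXiv:2006.06560.
- P. Awasthi, N. Frank, M. Mohri (2020). Adversarial learning guarantees for linear hypotheses and neural networks. *ICML*.
- M.-F. Balcan, P. Long (2013). Active and passive learning of linear separators under log-concave distributions. *COLT*.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116.
- Y. Carmon, A. Raghunathan, L. Schmidt, P. Liang, J. Duchi (2019). Unlabeled data improves adversarial robustness. *NeurIPS*.
- M. Celentano, A. Montanari (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50.
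- C. Dan, Y. Wei, P. Ravikumar (2020). Sharp statistical guarantees for adversarially robust Gaussian classification. *ICML*.
- A. Elmachtoub, H. Lam, H. Zhang, Y. Zhao (2023). Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: a stochastic dominance perspective. Preprint.
- R. Gribonval (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* 59.
- A. Javanmard, M. Soltanolkotabi (2022). Precise statistical analysis of classification accuracies for adversarial training. *Ann. Statist.* 50.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
- A. Raghunathan, S. M. Xie, F. Yang, J. Duchi, P. Liang (2020). Understanding and mitigating the tradeoff between robustness and accuracy. *ICML*.
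- L. Rice, E. Wong, Z. Kolter (2020). Overfitting in adversarially robust deep learning. *ICML*.
- P. Samuelson (1938). A note on the pure theory of consumer's behaviour. *Economica* 5.
- M. Scetbon, E. Dohmatob (2023). Robust linear regression: gradient-descent, early-stopping, and beyond. arXiv:2301.13486.
- H. Taheri, R. Pedarsani, C. Thrampoulidis (2020a). Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275.
- H. Taheri, R. Pedarsani, C. Thrampoulidis (2020b). Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. arXiv:2006.08917.
- K. Tanner, M. Vilucchio, B. Loureiro, F. Krzakala (2024). A high dimensional statistical model for adversarial training: geometry and trade-offs. arXiv:2402.05674.
- N. Tsilivis, N. Frank, N. Srebro, J. Kempe (2024). The price of implicit bias in adversarially robust generalization. *NeurIPS*.
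- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- M. Vilucchio, N. Tsilivis, B. Loureiro, J. Kempe (2024). On the geometry of regularization in adversarial training: high-dimensional asymptotics and generalization bounds. arXiv:2410.16073.
- M. Vilucchio, L. Zdeborová, B. Loureiro (2025). On the existence of consistent adversarial attacks in high-dimensional linear classification. arXiv:2506.12454.
- D. Witten, R. Tibshirani, T. Hastie (2009). A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis. *Biostatistics* 10.
- Y. Xing, R. Zhang, G. Cheng (2021). Adversarially robust estimate and risk analysis in linear regression. *AISTATS*.
- D. Yin, K. Ramchandran, P. Bartlett (2019). Rademacher complexity for adversarially robust generalization. *ICML*.
- E. Zarantonello (1973). Dense single-valuedness of monotone operators. *Israel J. Math.* 15.

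# Appendix

## A Preliminaries

### A.1 Notation and standard facts

For a compact set $S\subset\mathbb R^\ell$, let $\operatorname{mw}(S)=\mathbb E_v\max_{w\in S}\langle w,v\rangle$, with $v$ uniform on the unit sphere and $\operatorname{mw}(\emptyset)=0$. We use three standard facts (Vershynin, 2018), with absolute constants $c_0\le1$ and $C_0$.

- *Lévy's inequality.* A 1-Lipschitz function on the unit sphere of $\mathbb R^\ell$ deviates from its mean by at least $\delta$ with probability at most $2e^{-c_0\delta^2\ell}$.
- *Sudakov's inequality.* The set $S$ can be covered by at most $\exp(C_0\operatorname{mw}(S)^2\ell/\delta^2)$ balls of radius $\delta$.
- *Gaussian singular values.* The matrix $Z^\top Z=\sum_ix_ix_i^\top$ is Wishart and independent of $\theta$. With $L=2+\sqrt\alpha$, we have $\|Z\|_{\rm op}\le L\sqrt d$ w.h.p. The centred matrix $W=(Z^\top Z-nI)/d$ satisfies

$$\|W\|_{\rm op}\le1+2\sqrt\alpha+o_P(1),\qquad \operatorname{tr}W/d=o_P(1),\qquad\langle\theta,W\theta\rangle=o_P(1).\tag{6}$$

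### A.2 The error function

Differentiating the bivariate normal distribution function gives

$$\partial_mF=-\frac{e^{-b^2/(2(1-m^2))}}{\pi\sqrt{1-m^2}},\qquad\partial_bF=2\phi(b)\,\Phi\Big(\frac{mb}{\sqrt{1-m^2}}\Big)\in(0,1).\tag{7}$$

Thus $F$ is strictly decreasing in $m$, and

$$|F(m,b)-F(m',b)|\le\tfrac1\pi|\arccos m-\arccos m'|\le\sqrt{|m-m'|}.\tag{8}$$

For $b\ge0$ we have $F(m,b)\ge F(m,0)=\arccos(m)/\pi$ and $F(m,b)\ge F(1,b)=2\Phi(b)-1$. Hence

$$F(m,b)\le\tfrac12-c\quad\Longrightarrow\quad m\ge c\ \text{ and }\ b\le1.\tag{9}$$

By (8), $R_\rho(u)$ is $\frac12$-Hölder in $u$. It is therefore uniformly approximated by functions with dimension-free Lipschitz constants. Lévy's inequality gives, for each $\delta>0$, some $c(\delta)>0$ such that for large $d$

$$\mathbb P_u\big(|R_\rho(u)-R(\rho)|>\delta\big)\le e^{-c(\delta)d}.\tag{10}$$

**Lemma A.1.** *If the attack is $c$-tilted at $\rho$, it is $c/2$-tilted at every level within $c^2/16$ of $\rho$. For two such levels $\rho_1<\rho_2$,*

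$$\frac{c\,e^{-2/c^2}}{2\pi}(\rho_2-\rho_1)-o(1)\le R(\rho_1)-R(\rho_2)\le\frac2{\pi c}(\rho_2-\rho_1)+o(1).$$

*Proof.* By (8), such a change of level changes $F$ and $R$ by at most $c/4$. This proves the first claim.

By (9), (10) and Definition 2, w.h.p. the minimizers $w$ at both levels satisfy

$$c/2\le\langle w,u\rangle\le\sqrt{1-c^2/4},\qquad h(w)\le1.$$

For such $w$, (7) shows that $-\frac{d}{d\rho}F(\rho\langle w,u\rangle,h(w))$ lies between the two displayed constants. Evaluate each minimizer at the other level and apply (10). ∎

### A.3 The posterior

The posterior of $\theta$ is $\mathcal N(0,I/d)$ times a log-concave function. By the Brascamp–Lieb inequality, it and all its exponential tilts have covariance at most $I/d$. Therefore

$$\mathbb E\big[e^{\langle v,\theta-\hat\theta\rangle}\mid Z\big]\le e^{\|v\|^2/(2d)}.\tag{11}$$

In particular, $\langle v,\theta-\hat\theta\rangle=o_P(1)$ uniformly over any $e^{o(d)}$ bounded vectors $v$ that are functions of $Z$.

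**Lemma A.2.** *Equation (5) has a unique solution $q\in(0,1)$, and $\|\hat\theta\|^2\to q$ in probability.*

*Proof.* The function $\lambda=\phi/\Phi$ satisfies $\lambda(x)>\max(0,-x)$ and $-1<\lambda'<0$. Hence $\lambda(x)\ge x\lambda'(x)$, and $\mathbb E\lambda(tG)/t$ is non-increasing in $t>0$. Solving (5) for $\alpha$ thus gives a continuous, strictly increasing function of $q$ from $(0,1)$ onto $(0,\infty)$.

Theorem 2 of Barbier et al. (2019) states that, for almost every $\alpha$, the absolute inner product of $\theta$ with a posterior sample converges in probability to the maximizer of the replica potential. This maximizer is a fixed point of state evolution. For our prior and channel, the fixed points other than perfect recovery solve

$$\frac q{1-q}=\frac{2\alpha}{V}\,\mathbb E\,\frac{\phi^2}{\Phi}\Big(\sqrt{q/V}\,G\Big),\qquad V=1+\tau^2-q.$$

A Gaussian change of variables turns this into (5). Perfect recovery is impossible: the labels carry at most $n$ bits, so the Gaussian rate–distortion bound gives $\mathbb E\|\theta-\hat\theta\|^2\ge4^{-n/d}$. By (11), the inner product above equals $\|\hat\theta\|^2+o_P(1)$. This proves the lemma for almost every $\alpha$.

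For the remaining values, let $\hat\theta_n$ be the posterior mean from $n$ samples. Given these samples and $x_{n+1}$, the martingale increment $\hat\theta_{n+1}-\hat\theta_n$ has mean zero and takes at most two values. It therefore lies along a single direction, and its second moment is at most the posterior variance in that direction, which is at most $1/d$. Thus $\mathbb E\|\hat\theta_n-\hat\theta_{n'}\|^2\le|n-n'|/d$. Continuity of $q$ in $\alpha$ finishes the proof. ∎

*Proof of Proposition 2.* By (11) and Lemma A.2, $\langle\hat w,\theta\rangle=\sqrt q\,\langle\hat w,u\rangle+o_P(1)$, uniformly over any $e^{o(d)}$ estimators. Also $\|\theta\|\to1$, and $u$ is uniform by rotation invariance. Apply (1), (8) and (10). ∎

## B Proof of Theorem 3.1

### B.1 A monotone rule ignores orthogonal features

The inequalities in (4) are strict, so the closure of a monotone rule is monotone. We assume from now on that all rules are closed.

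For a rule $\Gamma$ and a unit vector $a$, let $P_a=I-aa^\top$ and

$$S_a(Y)=\big\{P_aw:\ (Z,w)\in\Gamma,\ ZP_a=Y,\ \|Z\|_{\rm op}\le L\sqrt d,\ |\langle a,w\rangle|\le1/d\big\}.$$

This set collects the outputs nearly orthogonal to $a$ that can occur as the deleted feature $Za$ varies. The triples $(a,Y,w)$ with $w\in S_a(Y)$ form a compact set.

The next lemma is a quantitative relative of the fact that monotone operators are single-valued almost everywhere (Zarantonello, 1973).

**Lemma B.1.** *Fix $\delta,K>0$. For large $d$, the following holds for every monotone rule and every unit $a$. If $Z$ has i.i.d. $\mathcal N(0,1)$ entries, then except with probability $e^{-Kd}$, the set $S_a(ZP_a)$ can be covered by at most $e^{\delta d}$ balls of radius $\delta$.*

*Proof.* Identify $a^\perp$ with $\mathbb R^\ell$, where $\ell=d-1$. By Sudakov's inequality, it suffices to bound the probability that $\operatorname{mw}(S_a(ZP_a))\ge\eta$, for fixed $\eta\in(0,1)$.

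*Step 1: monotonicity in the mean.* Write $ZP_a=Y_0+\mathbf 1\mu^\top$, where the rows of $Y_0$ sum to zero. Then $\mu\sim\mathcal N(0,I_\ell/n)$ is independent of $Y_0$. Fix $Y_0$ and let $S(\mu)=S_a(Y_0+\mathbf 1\mu^\top)$. This set is empty unless $\|\mu\|\le L\sqrt{d/n}$.

Suppose $(Z,w)$ and $(Z',w')$ contribute to $S(\mu)$ and $S(\mu')$. Then

$$(Z'-Z)w=\langle P_aw,\mu'-\mu\rangle\mathbf 1+\langle a,w\rangle(Z'-Z)a.$$

The entries of the last term are at most $\kappa=2L/\sqrt d$ in absolute value. The same holds with the pairs exchanged. Since (4) is excluded,

$$\min\{\langle w,\mu'-\mu\rangle,\langle w',\mu-\mu'\rangle\}\le\kappa\qquad\text{for all }w\in S(\mu),\ w'\in S(\mu').\tag{12}$$

*Step 2: wide values are sparse.* Let $S$ be any map into subsets of the unit ball that has compact graph and satisfies (12) for some $\kappa>0$. The set $\mathcal B(S)=\{\mu:\operatorname{mw}(S(\mu))\ge\eta\}$ is compact. Write $\mathcal B=\mathcal B(S)$, and let $|\cdot|$ denote volume.

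For $\mu\in\mathcal B$, call a unit vector $v$ *exceptional* if $\max_{w\in S(\mu)}\langle w,v\rangle\le\eta/2$. By Lévy's inequality, the exceptional vectors have measure at most $\epsilon_d=2e^{-c_0\eta^2\ell/4}$.

Put $\varrho=4\kappa/\eta$. If $\mu,\mu'\in\mathcal B$ are more than $\varrho/2$ apart, then by (12) the direction from one of them to the other is exceptional for its starting point.

Let $\nu$ be the uniform density on the centred ball $U$ of radius $\varrho$, and let $f=1_{\mathcal B}*\nu$. The density $\nu*\nu$ is radial and at most $1/|U|$, so it gives mass at most $2^{-\ell}\le\epsilon_d$ to $U/2$. Hence

$$\int f^2=\iint_{\mathcal B\times\mathcal B}(\nu*\nu)(\mu'-\mu)\,d\mu\,d\mu'\le3\epsilon_d|\mathcal B|.$$

Since $\int f=|\mathcal B|$ and $f$ vanishes outside $\mathcal B+U$, Cauchy–Schwarz gives $|\mathcal B|\le3\epsilon_d|\mathcal B+U|$.

Define $S^+(\mu)=\bigcup_{\|\mu'-\mu\|\le\varrho}S(\mu')$. It has compact graph and satisfies (12) with $\kappa+2\varrho$ in place of $\kappa$. Moreover $\mathcal B+U\subset\mathcal B(S^+)$, so

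$$|\mathcal B(S)|\le3\epsilon_d\,|\mathcal B(S^+)|.$$

*Step 3: iteration.* Apply Step 2 a fixed number $J$ of times to the map of Step 1. The radii used sum to $O(d^{-1/2})$. For large $d$, the last set therefore lies in the ball of radius $R_0=2L/\sqrt\alpha$, whose volume is at most $(2\pi eR_0^2/\ell)^{\ell/2}$. The density of $\mu$ is at most $(n/2\pi)^{\ell/2}$. Thus

$$\mathbb P(\mu\in\mathcal B(S))\le(3\epsilon_d)^J\,(eR_0^2n/\ell)^{\ell/2}.$$

For a sufficiently large fixed $J$, this is at most $e^{-Kd}$. ∎

### B.2 Linear changes of variables

We now derive identities from changes of variables, in the manner of Ward identities in physics.

Fix $k\ge2$. Given $Z$, draw independent posterior samples $\theta^1,\dots,\theta^k$ and an independent $\xi\sim\mathcal N(0,I/d)$. Set

$$s=\theta^1+\dots+\theta^k+\xi.$$

For large $k$, the vector $s$ points nearly along $\hat\theta$. It is used only in the analysis.

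Let $p_0$ be the $\mathcal N(0,I/d)$ density and $p_G$ the standard Gaussian density on $\mathbb R^{n\times d}$. Let $\Lambda(t)=\prod_i2\Phi(t_i/\tau)$, with $\Phi(t_i/0)$ read as $1\{t_i>0\}$. The density of $\omega=(Z,\theta^1,\dots,\theta^k,s)$ is

$$p(\omega)=p_G(Z)\,\mathcal Z(Z)^{1-k}\;p_0\Big(s-\sum_i\theta^i\Big)\prod_{i=1}^kp_0(\theta^i)\Lambda(Z\theta^i).$$

Here $\mathcal Z(Z)=\int p_0(\theta)\Lambda(Z\theta)\,d\theta\le2^n$, and $p=0$ where $\mathcal Z=0$.

For an invertible matrix $T$, write $T\omega=(ZT^{-1},T\theta^1,\dots,T\theta^k,s)$. Define

$$M=\frac1dZ^\top Z-\sum_i\theta^i\theta^{i\top}+(k-1)\hat\theta\hat\theta^\top+\xi\sum_i\theta^{i\top}.$$

Let $\Omega$ be the event that $\|Z\|_{\rm op}\le L\sqrt d$ and that $\hat\theta$, $\xi$ and all $\theta^i$ have norm at most 2. It holds w.h.p. In this subsection, $C$ and $t_0>0$ depend only on $\alpha$ and $k$. On $\Omega$ we have $\|M\|_{\rm op}\le C$.

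**Lemma B.2.** *On $\Omega\cap\{p>0\}$, for all $\|w\|,\|a\|\le2$ and $|t|\le t_0$, the matrix $T=I+twa^\top$ satisfies*

$$\frac1d\log\frac{p(T\omega)}{p(\omega)}\ge t\langle w,Ma\rangle-Ct^2-\frac Cd.$$

*Proof.* The factors $\Lambda(Z\theta^i)$ do not change. We have $T^{-1}=I-t'wa^\top$ with $t'=t+O(t^2)$. Expanding the Gaussian factors gives the first, second and fourth terms of $M$, with error $O(t^2)$.

For the remaining factor, substitute $\theta\mapsto T\theta$ in the integral:

$$\frac{\mathcal Z(ZT^{-1})}{\mathcal Z(Z)}=\det T\cdot\mathbb E\Big[\frac{p_0(T\theta)}{p_0(\theta)}\,\Big|\,Z\Big]\le2\,\mathbb E\big[e^{-td\langle w,\theta\rangle\langle a,\theta\rangle}\mid Z\big].$$

With $\Delta=\theta-\hat\theta$,

$$\langle w,\theta\rangle\langle a,\theta\rangle=\langle w,\hat\theta\rangle\langle a,\hat\theta\rangle+\langle v,\Delta\rangle+\langle w,\Delta\rangle\langle a,\Delta\rangle,$$

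where $v$ does not depend on $\theta$ and $\|v\|\le16$.

By (11), $\mathbb E[e^{-2td\langle v,\Delta\rangle}\mid Z]\le e^{Ct^2d}$. Also by (11), $\sqrt d\langle w,\Delta\rangle$ and $\sqrt d\langle a,\Delta\rangle$ are sub-Gaussian with variance proxy 4. Hence $\mathbb E[e^{2|t|d|\langle w,\Delta\rangle\langle a,\Delta\rangle|}\mid Z]\le2$ for small $t_0$.

By Cauchy–Schwarz, the ratio of partition functions is at most $C\exp(-td\langle w,\hat\theta\rangle\langle a,\hat\theta\rangle+Ct^2d)$. Raising it to the power $1-k$ gives the third term of $M$. ∎

**Lemma B.3 (Identity for margin-based estimators).** *Let $\hat w$ be margin-based, and let $\mathcal A$ be a list of $e^{o(d)}$ unit vectors, each a Borel function of $s$. Then*

$$\max\big\{|\langle\hat w,Ma\rangle|:\ a\in\mathcal A,\ |\langle a,\hat w\rangle|\le1/d\big\}=o_P(1),$$

*where an empty maximum is zero.*

*Proof.* Fix a small $\delta>0$.

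*Covering.* The density of $(Z,s)$ is at most $2^np_G(Z)p_0(0)$. On $\{\|s\|\le2k+2\}$, which contains $\Omega$, this is at most $e^{Cd}p_G(Z)p_0(s)$. Under the product density $p_Gp_0$, each $a\in\mathcal A$ is independent of $Z$, so Lemma B.1 applies. Take $K=C+1$ and a union bound. W.h.p., for all rules defining $\hat w$ and all $a\in\mathcal A$, the set $S_a(ZP_a)$ is covered by at most $e^{\delta d}$ balls of radius $\delta$.

Nets can be chosen measurably as follows. Enumerate the sets of at most $e^{\delta d}$ rational points of norm at most 2. Take the first whose open $2\delta$-neighbourhood contains $S_a(ZP_a)$, or $\{0\}$ if there is none, and project it onto $a^\perp$. By compactness of the graph, the containment is an open condition on $(a,ZP_a)$. Allowing repetitions, we obtain for each rule and axis $\lfloor e^{\delta d}\rfloor$ Borel functions $w=w(s,ZP_a)\in a^\perp$.

*Shearing.* Fix one such function and let $T=I+twa^\top$, so that $T^{-1}=I-twa^\top$. The map $\omega\mapsto T\omega$ leaves $s$ and $ZP_a$ unchanged, and hence also $a$ and $w$. With these fixed, it translates $Za$ by $-tZP_aw$ and applies a linear map of determinant one to each $\theta^i$. It therefore preserves Lebesgue measure, and

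$$\mathbb E\,\frac{p(T\omega)}{p(\omega)}\le1.$$

By Markov's inequality, the ratio exceeds $e^{2\delta d}$ with probability at most $e^{-2\delta d}$. Take a union bound over rules, axes, net points and $t=\pm\sqrt\delta$. By Lemma B.2, w.h.p. all net points satisfy $|\langle w,Ma\rangle|\le C\sqrt\delta$.

*Conclusion.* On $\Omega$, if $|\langle a,\hat w\rangle|\le1/d$, then $P_a\hat w\in S_a(ZP_a)$ for one of the rules. So w.h.p. $\hat w$ is within $2\delta+1/d$ of a net point, and $|\langle\hat w,Ma\rangle|\le C\sqrt\delta$. Let $\delta\to0$. ∎

Each pair $(Z,\theta^i)$ has the law of $(Z,\theta)$. By (11) and Lemma A.2, in probability,

$$\|\theta^i\|^2\to1,\qquad\langle\theta^i,\theta^{i'}\rangle\to q\ \ (i\ne i'),\qquad\langle\theta^i,\hat\theta\rangle\to q.\tag{13}$$

The vector $\xi$ is asymptotically orthogonal to any bounded vector independent of it.

**Lemma B.4 (Identity for the posterior mean).** *In probability, $\langle\hat\theta,W\hat\theta\rangle\to q(1-q)$.*

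*Proof.* Let $v=(\theta^1-\theta^2)/\|\theta^1-\theta^2\|$ and $T=I+tvv^\top$. The map $\omega\mapsto T\omega$ preserves $v$ and is a bijection. In the coordinates $(\theta^1-\theta^2,\theta^2,\dots,\theta^k,Z,s)$ it is triangular. It multiplies the first block by $1+t$, applies $T$ to the next $k-1$ blocks, and applies $T^{-1}$ to each row of $Z$. Its Jacobian is $(1+t)^{d+k-1-n}$, so

$$\mathbb E\,\frac{p(T\omega)}{p(\omega)}\le(1+t)^{n-d-k+1}.$$

For each small fixed $t\neq0$, Markov's inequality and Lemma B.2 give $t(\langle v,Mv\rangle-\alpha+1)\le Ct^2$ w.h.p. Using both signs of $t$, we conclude that $\langle v,Mv\rangle\to\alpha-1$.

By (13), $\langle v,\theta^1\rangle^2+\langle v,\theta^2\rangle^2\to1-q$, while $v$ is asymptotically orthogonal to $\hat\theta$, $\xi$ and the other samples. Thus

$$\langle v,Mv\rangle=\langle v,Wv\rangle+\alpha-(1-q)+o_P(1),$$

and $\langle v,Wv\rangle\to-q$.

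By (6), $\langle\theta^i,W\theta^i\rangle\to0$. Since $\|\theta^1-\theta^2\|^2\to2(1-q)$, it follows that $\langle\theta^1,W\theta^2\rangle\to q(1-q)$. Two applications of (11) replace $\theta^1$ and $\theta^2$ by $\hat\theta$. ∎

### B.3 Completing the proof

Write $\rho=\rho_\alpha$, $u=\hat\theta/\|\hat\theta\|$ and $m=\langle\hat w,u\rangle$. Outside the event

$$\mathcal G=\{F(\rho m,h(\hat w))\le R(\rho)+c/2\},$$

Proposition 2 already gives a gap of $c/2-o_P(1)$. It remains to treat $\mathcal G$, on which (9) gives $m\ge c$. By (9) we also have $\rho\ge c$, so $q\ge c^2$.

**Step 1: choosing an axis.** Let $u_0=s/\|s\|$, which is uniform on the sphere. By (13), $\|s\|^2\to\sigma^2=k^2q+k(1-q)+1$. Put $\beta=k\sqrt q/\sigma<1$, and fix $k$ so large that $\beta\ge1-c^2/16$. Since $\hat w$ is a function of $Z$, (11) gives

$$\langle u,u_0\rangle=\beta+o_P(1),\qquad\langle\hat w,u_0\rangle=\beta m+o_P(1).\tag{14}$$

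By (8), w.h.p. on $\mathcal G$ we have $F(\rho\langle\hat w,u_0\rangle,h(\hat w))\le R(\rho)+c$. Writing $e_j=e_j(u_0)$, Definition 2 provides $j$ with $|\langle\hat w,e_j\rangle|\ge c$.

Let $\mathcal A$ list the vectors $\cos\varphi\,u_0+\sin\varphi\,e_j$, over all $j$ and all multiples $\varphi$ of $1/d$ in $[-\pi,\pi]$. It has $e^{o(d)}$ entries. For the index $j$ just found, some angle with $\cos\varphi\ge c$ makes this vector orthogonal to $\hat w$. Rounding the angle gives $a\in\mathcal A$ with

$$|\langle a,\hat w\rangle|\le1/d,\qquad A:=\langle a,u_0\rangle\ge c/2.$$

**Step 2: negligible terms.** Uniformly in $j$,

$$\langle e_j,\theta^i\rangle,\ \ \langle e_j,u\rangle,\ \ \langle e_j,Wu\rangle,\ \ \langle e_j,Wu_0\rangle,\ \ \langle e_j,We_j\rangle\ =\ o_P(1).\tag{15}$$

Indeed, given $s$, the law of $\omega$ and the event $\Omega$ are invariant under rotations fixing $s$. For each $j$, we may therefore replace $e_j$ by a fresh uniform unit vector in $u_0^\perp$ without changing the law of these quantities.

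On $\Omega$ they are Lipschitz functions of that vector, with bounded constants. The first four have mean zero. The last has mean $(\operatorname{tr}W-\langle u_0,Wu_0\rangle)/(d-1)$, which is rotation invariant, does not depend on $j$, and is $o_P(1)$. Lévy's inequality and a union bound prove (15).

**Step 3: comparing the identities.** By (11), $\langle\hat w,\theta^i\rangle$ and $\langle\hat w,\hat\theta\rangle$ both equal $\sqrt q\,m+o_P(1)$. Also $\langle\hat w,\xi\rangle=o_P(1)$. Lemma B.3, (13) and (15) give

$$\begin{aligned}\langle\hat w,Wa\rangle&=\sqrt q\,m\Big[\sum_i\langle a,\theta^i\rangle-(k-1)\langle a,\hat\theta\rangle\Big]+o_P(1)\\&=\sqrt q\,m\,\frac A\sigma\big[k+k(k-1)q-(k-1)kq\big]+o_P(1)\\&=A\beta m+o_P(1).\end{aligned}$$

On the other hand, (11) and Lemma B.4 give $\langle\hat\theta,Ws\rangle\to kq(1-q)$. With (15), this yields $\langle u,Wa\rangle=A\beta(1-q)+o_P(1)$. Subtracting,

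$$\langle\hat w-mu,\,Wa\rangle=A\beta qm+o_P(1)\ \ge\ \frac{c^3}4m-o_P(1).\tag{16}$$

**Step 4: a direction of pure noise.** Let $H=\operatorname{span}(u,u_0,e_j)$. By (14), (15) and $\beta<1$, these three vectors have a nonsingular limiting Gram matrix, in which $e_j$ is orthogonal to the other two.

By (14), $\hat w-mu$ is asymptotically orthogonal to $u$ and $u_0$. By (15), $Wa$ is asymptotically orthogonal to $e_j$. The projections onto $H$ therefore contribute $o_P(1)$ to (16).

Let $v$ be the normalized projection of $Wa$ onto $H^\perp$. By (6) and (16), w.h.p. on $\mathcal G$,

$$\langle\hat w,v\rangle\ge\chi m,\qquad\chi=\frac{c^3}{8(1+\sqrt\alpha)}.$$

Put $u'=(u+\chi v)/\sqrt{1+\chi^2}$ and $\rho'=\rho/\sqrt{1+\chi^2}$. Then $\rho'\langle\hat w,u'\rangle\ge\rho m$, so

$$F(\rho m,h(\hat w))\ge F\big(\rho'\langle\hat w,u'\rangle,h(\hat w)\big)\ge R_{\rho'}(u').\tag{17}$$

**Step 5: $u'$ is typical.** Define $H,v,u'$ in the same way for each fixed entry of $\mathcal A$, choosing $v$ uniformly if the projection vanishes. Given $(s,\hat\theta)$, the law of $Z$ is invariant under orthogonal maps that fix $H$ pointwise. Hence $v$ is conditionally uniform on the unit sphere of $H^\perp$.

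Thus $v$ has the law of the normalized projection onto $H^\perp$ of a uniform unit vector $\tilde v\in u^\perp$. Since at most two dimensions are removed, $\|v-\tilde v\|$ exceeds any fixed positive number with exponentially small probability. The vector $(u+\chi\tilde v)/\sqrt{1+\chi^2}$ is exactly uniform on the sphere. By (8), (10) and a union bound, $R_{\rho'}(u')=R(\rho')+o_P(1)$ uniformly over $\mathcal A$.

Finally, $c\chi^2/4\le\rho-\rho'\le c^2/16$. Proposition 2, (17) and Lemma A.1 give, on $\mathcal G$,

$$E_{\rm rob}(\hat w)\ge R(\rho)+\frac{c^2e^{-2/c^2}}{8\pi}\,\chi^2-o_P(1).$$

Since $\chi^2\ge c^6/(128(1+\alpha))$, the theorem follows. ∎

## C Proof of Theorem 3.2

### C.1 A common reduction

In cases 1 and 2 we specify countably many maps $e_j$ and show that finitely many of them suffice. Suppose they do not. By (10) and a diagonal argument, along a subsequence of dimensions there are unit vectors $u,w$ with

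$$F(\rho\langle w,u\rangle,h(w))\le R_\rho(u)+o(1),\qquad\langle w,e_j(u)\rangle\to0\ \text{ for every }j.\tag{18}$$

We may take $u$ in any prescribed sets of probability tending to one. By (9), after passing to a further subsequence, $\langle w,u\rangle\to m>0$ and $h(w)\to b\le1$.

We will show that $b>0$ and construct vectors $w_t$, for small fixed $t>0$, such that in the limit $d\to\infty$

$$\|w_t\|=1+O(t^2),\qquad\langle w_t,u\rangle=m,\qquad h(w_t)\le b-\kappa t\tag{19}$$

for some $\kappa>0$. By (7), $|\partial_mF|\le1/(\pi b)$, and $\partial_bF\ge\phi(b)$ when the first argument is nonnegative. For small $t$, the vector $w_t/\|w_t\|$ therefore has strictly smaller limiting error than $w$. This contradicts (18).

### C.2 $\ell_p$ norms

Let $p^\star\in[1,\infty)\setminus\{2\}$ be the dual exponent, so that

$$h(w)^{p^\star}=\frac{\varepsilon^{p^\star}}d\sum_i|\sqrt d\,w_i|^{p^\star}.$$

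For $j\in\{0,2,3,\dots\}$, let $e_j(u)$ be the normalized projection onto $u^\perp$ of $(H_j(\sqrt d\,u_i))_{i\le d}$, where $H_j$ is the $j$th Hermite polynomial.

Choose $u$ in (18) so that all empirical moments of $\sqrt d\,u$ converge to Gaussian moments. Along a subsequence, the empirical law of $(\sqrt d\,u_i,\sqrt d\,w_i)$ converges weakly to that of a pair $(U,V)$, with $U\sim\mathcal N(0,1)$ and $\mathbb EV^2\le1$. For continuous $\psi$ of polynomial growth, uniform integrability gives

$$d^{-1/2}\sum_iw_i\,\psi(\sqrt d\,u_i)\to\mathbb E[V\psi(U)].$$

Hence $\mathbb E[VU]=m$ and $\mathbb E[VH_j(U)]=0$ for $j\ne1$. That is, $\mathbb E[V\mid U]=mU$.

Rearrange the entries of $w$ into the same order as those of $u$. This preserves $\|w\|$ and $h(w)$, and replaces the limiting pair by the monotone coupling of its marginals. That coupling is the unique maximizer of $\mathbb E[UV]$. Since $F$ is strictly decreasing in $m$, (18) forces $(U,V)$ to be the monotone coupling already. As $U$ has no atoms, $V$ is a function of $U$. Therefore $V=mU$, and $b>0$ by Fatou's lemma.

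Because $p^\star\ne2$, the functions $x$ and $\operatorname{sign}(x)|x|^{p^\star-1}$ are linearly independent. So there is a bounded continuous $\psi$ with

$$\mathbb E[U\psi(U)]=0,\qquad\mathbb E\big[\operatorname{sign}(U)|U|^{p^\star-1}\psi(U)\big]<0.$$

Let $(w_t)_i=w_i+t\psi(\sqrt d\,u_i)/\sqrt d$. Then $\|w_t\|^2\to1+t^2\mathbb E\psi(U)^2$ and $\langle w_t,u\rangle\to m$.

The change in $|\sqrt d\,w_i|^{p^\star}$ is $O(1+|\sqrt d\,w_i|^{p^\star-1})$. This is uniformly integrable because $h(w)$ is bounded. Hence

$$h(w_t)^{p^\star}\to b^{p^\star}+\varepsilon^{p^\star}\,\mathbb E\big[|mU+t\psi(U)|^{p^\star}-|mU|^{p^\star}\big].$$

The right side has negative derivative at $t=0$, which proves (19).

For the last claim of the theorem, let $p=\infty$. Take $w$ proportional to $\operatorname{sign}(u_i)\,1\{|\sqrt d\,u_i|>t\}$, and put $\nu_t=\mathbb P(|U|>t)$. In probability, $h(w)\to\varepsilon\sqrt{\nu_t}$, and $\langle w,u\rangle\ge t\sqrt{\nu_t}-o_P(1)$. By (7), $F(m,b)\le F(m,0)+b\le\frac12-m/\pi+b$ for $m\ge0$. Choosing $t>\pi\varepsilon/\rho$ gives $\limsup_dR(\rho)<\frac12$.

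### C.3 Mahalanobis norms

Let $\bar D$ and $\nu^2$ be the mean and variance of the eigenvalues of $D$. Let $v_0$ be a unit eigenvector for the smallest eigenvalue $\lambda_0$. We use the single map $e=e(u)$ given by the normalized projection of $Du$ onto $u^\perp$.

By Lévy's inequality, we may choose $u$ in (18) with $Du=\bar Du+\nu e+o(1)$ and $\langle u,v_0\rangle\to0$. Then also $\langle e,v_0\rangle\to0$. Put $w_0=mu+\sqrt{1-m^2}\,v_0$. Since $\langle w,e\rangle\to0$,

$$h(w)^2\ge m^2\bar D+(1-m^2)\lambda_0-o(1)=h(w_0)^2-o(1).$$

In particular $b>0$, because $\bar D\ge\nu^2/\|D\|_{\rm op}$. For $w_t=w_0-te$,

$$h(w_t)^2=h(w_0)^2-2tm\nu+O(t^2)+o(1),$$

and (19) follows.

### C.4 General norms

Choose $\Delta>0$ such that $R(\rho)\le F(\rho m,m\bar h)-\Delta$ for all $m\in[0,1]$ and large $d$. Taking $m=0$ gives $R(\rho)\le\frac12-\Delta$.

Suppose $F(\rho m,h(w))\le R(\rho)+\Delta/2$, where $m=\langle w,u\rangle$. Then $m>0$ by (9), and $h(w)\le m\bar h-\Delta/2$ by (7).

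Let $\delta(u)\in B$ be the shortest maximizer of $\langle u,\cdot\rangle$, and let $\delta^\perp$ be its projection onto $u^\perp$. Then

$$h(w)\ge\langle\delta(u),w\rangle=m\,h(u)+\langle\delta^\perp,w\rangle.$$

By Lévy's inequality, $h(u)=\bar h+o_P(1)$. So w.h.p. all such $w$ satisfy $\langle\delta^\perp,w\rangle\le-\Delta/3$. Since $\|\delta^\perp\|$ is bounded, the single map $e(u)=\delta^\perp/\|\delta^\perp\|$ satisfies Definition 2. ∎

## D Proof of Theorem 4.1

**Parts 1 and 2.** For $\tau\le1$, the right side of (5) lies between two absolute positive multiples of $\alpha$. For large $\alpha$ we therefore have $q\ge\frac12$ and $\alpha(1-q)\asymp\tau+\sqrt{1-q}$. It follows that

$$\rho_\infty-\rho_\alpha\asymp1-q\asymp\frac\tau\alpha+\frac1{\alpha^2}.$$

For $\alpha\ge\alpha_0(c)$, Lemma A.1 gives part 1 and shows that the attack is $c/2$-tilted at $\rho_\alpha$. Theorem 3.1 then gives part 2.

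**Part 3.** Let $\bar z$ be the mean of the rows of $Z$, the classical Hebb estimator, and let $\bar u=\bar z/\|\bar z\|$. Put $\mu=\rho_\infty\sqrt{2/\pi}$ and $\sigma_H^2=\mu^2+1/\alpha$. Decomposing the rows along $\theta$ and $\theta^\perp$ gives $\langle\bar z,\theta\rangle\to\mu$ and $\|\bar z\|\to\sigma_H$. Set $\rho_H=\rho_\infty\mu/\sigma_H=\rho_\infty-O(1/\alpha)$.

Define

$$m_*(b)=\min\{m\in[-1,1]:F(\rho_Hm,b)\le R(\rho_H)+1/\alpha\},$$

with $\min\emptyset=\infty$. This function is lower semicontinuous. In (3), take $g(t)=-t$ and $h_{\rm tr}=h$. Let $r(w)=n\sigma_Hm_*(h(w))-nh(w)$ on the unit sphere, and $r=\infty$ elsewhere. On the sphere, the objective divided by $n$ is

$$\sigma_H\,m_*(h(w))-\langle w,\bar z\rangle.$$

Choose its minimizer $\hat w$ as a Borel function of $\bar z$.

By (10), the value at $w_{\rho_H}(\bar u)$ is at most $o_P(1)$. Hence $\langle\hat w,\bar u\rangle\ge m_*(h(\hat w))-o_P(1)$.

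Given $\bar z$, the component of $\theta$ orthogonal to $\bar z$ has uniform direction. So $\langle\hat w,\theta\rangle=(\mu/\sigma_H)\langle\hat w,\bar u\rangle+o_P(1)$. By (1) and (8),

$$E_{\rm rob}(\hat w)\le R(\rho_H)+1/\alpha+o_P(1),$$

and Lemma A.1 gives part 3.

**Part 4.** Balcan and Long (2013) prove the following for isotropic log-concave inputs labelled by a halfspace through the origin. Any such halfspace consistent with $C(d+\log(1/\delta))/\epsilon$ samples has error at most $\epsilon$, with probability at least $1-\delta$, where $C$ is an absolute constant.

For Gaussian inputs, the error equals the angle to the teacher divided by $\pi$. Hence $\langle\tilde u,\theta\rangle\ge1-C'/\alpha^2$ w.h.p., with $C'$ absolute.

The law of $(\tilde u,\theta)$ is rotation invariant. Thus $\tilde u$ is uniform, and $w=w_1(\tilde u)$ satisfies

$$\langle w,\theta\rangle=\langle w,\tilde u\rangle\langle\tilde u,\theta\rangle+o_P(1).$$

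Definition 2 gives $|\langle w,\tilde u\rangle|\le\sqrt{1-c^2}$ w.h.p., and on this range $|\partial_mF|\le1/(\pi c)$. By (1) and (10),

$$E_{\rm rob}(w)\le R(1)+\frac{C'}{\pi c\,\alpha^2}+o_P(1).$$

**The $\ell_\infty$ case.** By Theorem 3.2, Lemma A.1 and compactness, one constant $c(\varepsilon)$ serves for all levels $\rho_\infty\in[1/\sqrt2,1]$.

The form of the minimizer follows from a standard argument (Witten et al., 2009). Assume $u$ has a unique entry of largest magnitude, which holds almost surely. For $0\le t<\|u\|_\infty$, let $\eta_t$ have entries $\operatorname{sign}(u_i)(|u_i|-t)_+$, and put $v_t=\eta_t/\|\eta_t\|$. The norm $\|v_t\|_1$ moves continuously from $\|u\|_1$ to 1.

Let $w$ be any unit vector. If $\|w\|_1\ge\|u\|_1$, then $v_0=u$ is at least as good as $w$ in (2). Otherwise choose $t$ with $\|v_t\|_1=\|w\|_1$. Since $\|u-\eta_t\|_\infty\le t$,

$$\langle w,u\rangle\le\|\eta_t\|+t\|w\|_1=\langle v_t,u\rangle.$$

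So $v_t$ is at least as good as $w$, and the minimum in (2) is attained by a normalized soft-thresholding of $u$. ∎
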